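# Message Passing Approximates Maximum Weighted Independent Sets of Bounded-Degree Perfect Graphs in Θ(log N) Rounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Scheduling a wireless network requires solving a Maximum Weighted Independent Set (MWIS) problem on its conflict graph. Paschalidis, Huang and Lai gave a message-passing algorithm that converges to the optimum when this graph is perfect and its clique relaxation has a unique solution. We give a randomized algorithm that needs no uniqueness assumption. On a perfect graph with $N$ nodes, it returns an independent set whose expected weight is at least $1-\epsilon$ times the optimum. For fixed $\epsilon$ and fixed maximum degree, it takes $O(\log N)$ rounds of $O(\log N)$-bit messages, with local computation unrestricted. This matches a known lower bound for small $\epsilon$ and degree at least three. The hidden factor is exponential in $1/\epsilon$, up to logarithms in the exponent. For fixed $\epsilon$ it is polynomial in the degree and in the number of maximal cliques at a node.**

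***Index Terms*—Wireless scheduling, maximum weighted independent set, perfect graphs, message passing, distributed approximation schemes.**

## I. Introduction

Links of a wireless network that interfere with each other cannot transmit together. These conflicts form a graph $\mathcal G=(\mathcal V,\mathcal E)$ with one node per link, and the admissible schedules are its independent sets. Suppose that link $i$ receives $A_i^{(t)}$ packets in slot $t$, and sends one packet if it belongs to the schedule $\mathcal I^{(t)}$. Its queue then obeys
$$Q_i^{(t)}=\max\{Q_i^{(t-1)}+A_i^{(t)}-1[i\in\mathcal I^{(t)}],\,0\}.\tag{1}$$
Scheduling a *Maximum Weighted Independent Set (MWIS)*, with the queue lengths as weights, is throughput optimal [2]. The links must find this set by exchanging short messages with their neighbors.

Paschalidis, Huang and Lai [1] solve the clique relaxation of MWIS by a distributed barrier method. Their main result [1, Thm. IV.4] is that the method converges to an MWIS if $\mathcal G$ is perfect and the relaxation has a unique optimum. Their running time is polynomial in the number of nodes $N$, and their stepsize is exponentially small in the maximum degree $D$.

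As they observe, perturbing the weights can make the optimum unique. But identifying a unique optimum takes $\Omega(N)$ rounds even on a path (Proposition III.2). Stopping early gives no guarantee either, since a nearly optimal point of the relaxation can be fractional everywhere. A fast algorithm has to round such points with almost no loss.

We show how to do this. Let each node lie in at most $M$ maximal cliques. On every perfect graph, our algorithm attains a fraction $1-\epsilon$ of the optimum in expectation, using
$$L=(DM/\epsilon)^{O(\epsilon^{-1}\log(1/\epsilon))}\log N\tag{2}$$
rounds of $O(\log N)$-bit messages. Since $M\le 2^D$, this is $O(\log N)$ for fixed $\epsilon$ in the fixed-degree setting that motivates [1], and that order is best possible. The factor in front of $\log N$ is very large, so the result concerns scaling with the size of the network. We claim no speedup for exact solutions.

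The algorithm rests on two ideas. The first is to replace the logarithmic barrier by an almost linear power of the clique slacks, and to introduce a penalty on fractional values slowly. Perfection then forces every approximate second-order stationary point to be nearly integral. The second is a way to leave saddle points throughout the network at once, in $O(\log N)$ rounds of short messages.

Sec. II reviews earlier work and Sec. III states the main theorem. Secs. IV and V describe the two parts of the algorithm. Sec. VI treats implementation and queue stability, and Sec. VII concludes. The proofs are collected in Sec. VIII.

**Notational Conventions:** Vectors and matrices are bold, and a prime denotes the transpose. We write $\mathbf 1_{\mathcal C}$ for the incidence vector of a set $\mathcal C$, and $x(\mathcal C)=\sum_{i\in\mathcal C}x_i$. Constants in $O(\cdot)$ are absolute unless a parameter is said to be fixed.

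## II. Related Work

Sanghavi, Shah and Willsky [3] solve MWIS by message passing on bipartite graphs with a unique optimum. Jebara [4] and the authors of [1] treat perfect graphs. Centralized polynomial-time algorithms for perfect graphs go back to Grötschel, Lovász and Schrijver [5], and a recent one is based on counting walks [6]. Alizadeh [7] gave a parallel algorithm of depth about $\sqrt N$.

If messages may be arbitrarily long, an expected $(1-\epsilon)$-approximation can be found in any graph in $O(\epsilon^{-1}\log N)$ rounds [8]. See [9] for high-probability guarantees. These algorithms collect a whole cluster at one node, which can take $\Omega(N)$ rounds with short messages, even when the degree is bounded. Fractional packing problems have fast local algorithms [10], but these do not produce a schedule.

With short messages, the fast algorithms known for general graphs lose a factor that grows with the degree or the arboricity [11], [12]. For vertex cover in general graphs, a recent approximation scheme takes a near-linear number of rounds [13]. Faster schemes exist for special structures, such as minor-free graphs [14] and matchings [15]. The closest result to ours is due to Faour, Fuchs and Kuhn [16]. Their deterministic scheme for weighted vertex cover yields a $(1-\epsilon)$-approximate MWIS in *bipartite* graphs, of any degree, in $\mathrm{poly}(\log N/\epsilon)$ rounds. To our knowledge, no polylogarithmic-round scheme with short messages was known for all perfect graphs of bounded degree. The logarithmic lower bound is due to Göös and Suomela [17].

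Several of our tools have precedents. Continuation with a barrier and a penalty on fractional values is an established heuristic for binary programs [18]. Bansal [19] guides a random walk by semidefinite programs whose feasibility follows from the existence of integral solutions, and we use perfection in a similar spirit. Spectral and local methods for semidefinite programs with diagonal constraints appear in [20], [21]. We also use dithered quantization [22] and Newman's reduction of shared randomness [23].

## III. Background Material and the Main Result

The graph $\mathcal G$ has at most $N\ge2$ nodes, degrees at most $D\ge1$, and nonnegative integer weights $w_i$. Let $\alpha$ be the weight of an MWIS. Let $\mathcal S$ be the set of maximal cliques, at most $M$ of which contain any given node. If $\mathcal G$ is perfect, the clique polytope
$$\{\mathbf x\ge\mathbf 0:\ x(\mathcal C)\le1\ \ \forall\,\mathcal C\in\mathcal S\}\tag{3}$$
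is the convex hull of the incidence vectors of independent sets [24]. Induced subgraphs inherit perfection and the bounds $D$ and $M$.

We use the standard CONGEST model on $\mathcal G$. Nodes have $O(\log N)$-bit identifiers and private random bits, and they know $N,D,M,\epsilon$. In each synchronous round, a node may send $O(\log N)$ bits to each neighbor. Local computation is unrestricted. As usual, a weight fits in one message. If it does not, only the preprocessing of Sec. VI needs longer messages.

**Theorem III.1** *For every $\epsilon\in(0,1/2]$ there is a randomized CONGEST algorithm that stops within the $L$ rounds of (2) and always outputs an independent set $\mathcal I$. If $\mathcal G$ is perfect, then*
$$E[w(\mathcal I)]\ge(1-\epsilon)\alpha .$$

Because the weights are integers, $\mathcal I$ is an exact MWIS with probability at least $1-\epsilon\alpha$. Letting $\epsilon\to0$ thus recovers the limiting optimality in [1, Thm. IV.4] without uniqueness. For fixed $\epsilon$, the number of rounds is polylogarithmic whenever $DM$ is.

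Neither the logarithm nor the approximation can be avoided.

**Proposition III.2** *The following hold even with unbounded messages.*

*(a) There is $\epsilon_0>0$ such that no algorithm with $o(\log N)$ rounds guarantees $E[w(\mathcal I)]\ge(1-\epsilon_0)\alpha$ on perfect graphs of degree at most three.*

*(b) Finding an exact MWIS with probability above $1/2$ takes $\Omega(N)$ rounds, even on paths whose relaxation has a unique optimum.*

We now fix the parameters. Let $\kappa_0\le1/10$ be a sufficiently small absolute constant. Let $\kappa\le\kappa_0$ be the largest reciprocal of an integer such that
$$\kappa\,(26+4\ln(1/\kappa))\le\epsilon .\tag{4}$$
Then $1/\kappa=O(\epsilon^{-1}\log(1/\epsilon))$. Set
$$\Gamma=(D+1)M,\qquad \mu=\kappa/\Gamma,\qquad \tau=(\mu/3)^{1/\kappa},\qquad \eta=\tau^5,\qquad h=\eta^9,$$
$$\gamma=\frac{h^2\eta^7}{8\tau}=\frac{\tau^{124}}8,\qquad K=\frac1{\gamma\tau^4},\qquad T=\lceil\eta^{-3}\ln N\rceil .$$
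The numbers $1/\tau$ and $\kappa K$ are integers, and $100\,\Gamma^2\tau\le\kappa^2$.

In Secs. IV and V we make two assumptions, both removed in Sec. VI. First, $1\le w_i\le N/\kappa$ for all $i$. Second, each node has a supply of independent uniform variables on $[0,1)$, called *dithers*, which its neighbors also know.

Define
$$w_{\mathcal C}=\max_{i\in\mathcal C}w_i,\qquad m_i=\sum_{\mathcal C\in\mathcal S:\,i\in\mathcal C}w_{\mathcal C},\qquad m=\sum_i m_i .$$
Then $m_i\ge w_i\ge1$ and $m\le N^2/\eta$. A greedy coloring shows that $w(\mathcal V)\le(D+1)\alpha$. Hence
$$\sum_{\mathcal C}w_{\mathcal C}\le\Gamma\alpha,\qquad \tau m\le\tau\Gamma^2\alpha\le\kappa\alpha/100 .\tag{5}$$

## IV. Curvature Search

Let $\mathbf H$ be a symmetric matrix whose off-diagonal entries vanish outside $\mathcal E$, with $\sum_j|H_{ij}|\le m_i$ for every $i$. Node $i$ knows row $i$. Define
$$\mathrm{val}(\mathbf H)=\max\{\mathrm{tr}(\mathbf{HX}):\ \mathbf X\succeq0,\ X_{ii}\le1\ \forall i\}\in[0,m].$$
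We want a vector $\mathbf d$ with bounded entries for which $\mathbf d'\mathbf H\mathbf d$ is large whenever $\mathrm{val}(\mathbf H)$ is. A leading eigenvector is not enough, because it may be concentrated on a few nodes.

Put
$$W_{ij}=H_{ij}/m_i,\qquad \rho=(1+3\eta^2)^{-1/2},\qquad \mathbf B=\rho(\mathbf I+\eta\mathbf W).$$
The procedure in Fig. 1 is a noisy power iteration with $\mathbf B$, from which a node withdraws once its values have become large. It runs $T+1$ copies together and inspects each copy only once, so past withdrawals do not bias the remaining copies. The only noise is quantization error, and a typical step costs $O(\log(1/\eta))$ bits per copy.

---

1) Set $\mathbf u^{k,0}:=\mathbf 0$ for $k=0,\dots,T$.

2) For $t=0,\dots,T$, each node $i$ does the following.

   a) Set $\xi_i^t:=u_i^{t,t}$ and $\nu_i^t:=\eta^2(1+\lfloor T|\xi_i^t|\rfloor)/T$. Node $i$ belongs to $\mathcal U_t$ if $\sum_{s\le t}(\xi_i^s)^2\le1$.

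   b) Send the neighbors $\lfloor T|\xi^t_i|\rfloor$ and, for every $k>t$, the integer $q_i^{k,t}:=\lfloor u_i^{k,t}/\nu_i^t+\theta_i^{k,t}\rfloor$, where $\theta_i^{k,t}$ is a fresh dither. Node $i$ and its neighbors form $v_i^{k,t}:=\nu_i^t\,(q_i^{k,t}+\frac12-\theta_i^{k,t})$.

   c) For every $k>t$, set $u_i^{k,t+1}:=(\mathbf B\mathbf v^{k,t})_i$ if $i\in\mathcal U_t$, and $u_i^{k,t+1}:=0$ otherwise.

3) Let $S_i:=\sum_{t=0}^T\xi_i^t$. Clip $S_i$ to $[-\eta^{-3},\eta^{-3}]$ and round it toward zero to a multiple of $\eta^3$, obtaining $\hat S_i$. Output $d_i:=\eta^3\hat S_i$.

Fig. 1. The curvature search.

---

The next lemma is proved in Sec. VIII-B.

**Lemma IV.1** *Each output $d_i$ is a multiple of $\eta^6$ in $[-1,1]$. Moreover, $E[\mathbf d]=\mathbf 0$ and*
$$E[\mathbf d'\mathbf H\mathbf d]\ge\tfrac14\eta^7\,(\mathrm{val}(\mathbf H)-6\eta m).$$

## V. Continuation Phase

Let $s_{\mathcal C}=1-x(\mathcal C)$ be the slack of a clique. We work in the convex set
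$$\mathcal K=\{\mathbf x\ge\mathbf 0:\ s_{\mathcal C}\ge\tau/2\ \ \forall\,\mathcal C\in\mathcal S\}.$$
The quantity $\Phi(\mathbf x)=\sum_iw_ix_i(1-x_i)$ measures how fractional $\mathbf x$ is. For $\lambda\in[0,1]$ define
$$F_\lambda(\mathbf x)=\mathbf w'\mathbf x-\lambda\Phi(\mathbf x)+\frac{\mu}{1-\kappa}\sum_{\mathcal C}w_{\mathcal C}\,s_{\mathcal C}^{1-\kappa}.$$
Write $y_{\mathcal C}=\mu w_{\mathcal C}s_{\mathcal C}^{-\kappa}$ and $c_i=w_i(1-\lambda+2\lambda x_i)$. The gradient $\mathbf g$ and the Hessian of $F_\lambda$ are given by
$$g_i=c_i-\sum_{\mathcal C\ni i}y_{\mathcal C},\qquad \nabla^2F_\lambda=2\lambda\,\mathrm{diag}(\mathbf w)-\kappa\sum_{\mathcal C}\frac{y_{\mathcal C}}{s_{\mathcal C}}\mathbf 1_{\mathcal C}\mathbf 1_{\mathcal C}' .\tag{6}$$
Since $\mu\tau^{-\kappa}=3$, on $\mathcal K$ we have
$$\mu w_{\mathcal C}\le y_{\mathcal C}\le6w_{\mathcal C},\qquad \sum_{\mathcal C}y_{\mathcal C}s_{\mathcal C}\le\mu\sum_{\mathcal C}w_{\mathcal C}\le\kappa\alpha,\tag{7}$$
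$$\sum_j|(\nabla^2F_\lambda)_{ij}|\le(2+12\Gamma/\tau)\,m_i\le\tau^{-3}m_i .\tag{8}$$

Call node $i$ *active* if $x_i\ge\tau^4$. Let $\mathbf H$ be $\tau^3\nabla^2F_\lambda(\mathbf x)$ with the rows and columns of inactive nodes set to zero. By (8), it is a valid input to Fig. 1. Define also
$$p_i=\begin{cases}1,& g_i\ge\tau^4m_i,\\ -1,& g_i\le-\tau^4m_i\text{ and $i$ is active},\\ 0,&\text{otherwise.}\end{cases}$$
The algorithm is given in Fig. 2.

---

1) Set $\mathbf x^{(0)}:=\mathbf 0$.

2) For $n=1,\dots,K$, with $\lambda=n/K$:

   a) Each node $i$ sends $x_i^{(n-1)}$ to its neighbors, and computes $p_i$ and row $i$ of $\mathbf H$ at $\mathbf x^{(n-1)}$.

   b) Run Fig. 1 to obtain $\mathbf d$. Inactive nodes reset $d_i:=0$.

   c) Set $\mathbf x^{(n)}:=\mathbf x^{(n-1)}+h(\mathbf p+\tau\mathbf d)$.

3) Output $\mathcal I:=\{i:x_i^{(K)}>1/2\}$.

Fig. 2. The continuation algorithm.

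---

**Lemma V.1** *On any graph, all iterates lie in $\mathcal K$. In particular, $\mathcal I$ is independent.*

We measure the failure of first- and second-order stationarity by
$$r_\lambda(\mathbf x)=\mathbf g'\mathbf p+\mathrm{val}(\mathbf H).$$
Both terms are nonnegative. The following lemma is the main use of perfection.

**Lemma V.2** *If $\mathcal G$ is perfect and $\mathbf x\in\mathcal K$, then*

*(a) $F_\lambda(\mathbf x)\ge(1-3\lambda-2\kappa)\alpha-r_\lambda(\mathbf x)$;*

*(b) $\lambda\Phi(\mathbf x)\le2\kappa\alpha+\tau^{-3}r_\lambda(\mathbf x)$.*

By (a), stationary points are nearly optimal while $\lambda$ is small. By (b), little is lost as $\lambda$ grows. The factor $\kappa$ in (b) comes from the exponent of the barrier. For a logarithmic barrier it would be of order one, and the argument would fail.

**Lemma V.3** *One iteration from $\mathbf x\in\mathcal K$ increases $F_\lambda$, in expectation, by at least $\gamma\,(r_\lambda(\mathbf x)-7\eta m)$.*

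**Theorem V.4** *If $\mathcal G$ is perfect, the output of Fig. 2 satisfies*
$$E[w(\mathcal I)]\ge(1-22\kappa-4\kappa\ln(1/\kappa))\,\alpha .$$

These statements are proved in Secs. VIII-C to VIII-F. Note that the number of iterations $K$ does not depend on $N$.

## VI. Implementation Issues and Stability

Integers are sent in a self-delimiting code, in which $q$ takes $O(\log(2+|q|))$ bits. A long message is spread over several rounds. A node moves to its next step once it has sent its own message and received those of all its neighbors. The resulting delays are controlled by the next lemma, proved in Sec. VIII-G.

**Lemma VI.1** *There is a deadline $L_0=\eta^{-O(1)}\log N$ such that, with probability at least $1-\kappa$, all nodes finish Fig. 2 within $L_0$ rounds.*

To remove the two assumptions of Sec. III, we use the random clustering of Miller, Peng and Xu [25], in the following form [26, Thm. 6]. For $\beta\in(0,1]$, in $O(\beta^{-1}\log N)$ CONGEST rounds one can partition a graph into clusters that induce subgraphs of diameter $O(\beta^{-1}\log N)$, so that each edge joins different clusters with probability at most $\beta$.

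The complete algorithm is in Fig. 3. Its Step 3 uses a fixed list of $(N/\kappa)^{O(1)}$ tables of dithers, which is independent of the input. We prove that a suitable list exists in Sec. VIII-H, by a nonconstructive argument. If neighbors already share randomness, the list is not needed.

---

1) Cluster with $\beta=\kappa/D$. Discard every node that has a neighbor in another cluster. Discarded nodes still relay messages in Steps 2 and 3.

2) In each cluster, find the largest remaining weight $w_{\max}$. Replace each positive remaining weight $w_i$ by $\lfloor Nw_i/(\kappa w_{\max})\rfloor$, and discard the nodes of weight zero. What remains of the cluster is a *piece*.

3) A leader in each cluster chooses a uniformly random table from the list and announces its index.

4) Nodes exchange weights and neighbor lists, and so learn the maximal cliques of their piece that contain them.

5) Run Fig. 2 in each piece for $L_0$ rounds. Nodes that have not finished stay out of $\mathcal I$.

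Fig. 3. The algorithm of Theorem III.1.

---

We return to the queues (1), initially empty. Divide time into frames of $L$ slots and perform one communication round per slot. During each frame, run Fig. 3 with the queue lengths at the start of the frame as weights. Use its output as the schedule throughout the next frame. A control message then carries $O(\log N)$ bits and at most one queue length.

**Theorem VI.2** *Let $\mathcal G$ be perfect. Let the arrival vectors be i.i.d. over time, with $E[A_i^{(t)}]=a_i$ and $E[(A_i^{(t)})^2]\le b$. If $a(\mathcal C)\le1-2\epsilon$ for all $\mathcal C\in\mathcal S$, then*
$$\limsup_{\bar t\to\infty}\frac1{\bar t\,|\mathcal V|}\sum_{t=1}^{\bar t}\sum_iE[Q_i^{(t)}]\le\frac{(D+1)(b+1+12L)}{2\epsilon}.$$

The proof is in Sec. VIII-I. The condition $a(\mathcal C)\le1$ is necessary for stability under any policy, so every load in the interior of the capacity region is covered by some $\epsilon$. For fixed $D,\epsilon,b$, the mean backlog per link is $O(\log N)$. By comparison, [1, Thm. V.7] applies to every graph but requires each closed neighborhood to have total load below one.

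## VII. Conclusions

For fixed $D\ge3$ and fixed small $\epsilon$, computing an expected $(1-\epsilon)$-approximate MWIS in perfect graphs takes $\Theta(\log N)$ rounds with $O(\log N)$-bit messages. Longer messages would not improve this order, and uniqueness of the optimum plays no role. Our constants are far too large for practical use. We leave open whether $\mathrm{poly}(\log N/\epsilon)$ rounds suffice, either for bounded degree or for all perfect graphs.

## VIII. Proofs

### A. Proof of Proposition III.2

(a) By [17, Thm. 1 and Sec. 3], there is $\delta>0$ such that no $o(\log N)$-round algorithm finds an expected $(1+\delta)$-approximate vertex cover in bipartite graphs of degree at most three. We may ignore isolated nodes. With unit weights, $\alpha$ is then at most three times the size of a minimum cover. So the complement of $\mathcal I$ is an expected $(1+3\epsilon_0)$-approximate cover. Take $\epsilon_0=\delta/3$.

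(b) Give a path on $2k+1$ nodes the weights $2,4,\dots,4,\ell$, where $\ell\in\{1,3\}$. The even nodes weigh $4k$ and the odd nodes weigh $4k-2+\ell$. Every other independent set weighs less than $4k$. The optimum is therefore unique, also over the integral polytope (3). It contains the first node exactly when $\ell=3$, and that node needs $2k$ rounds to learn anything about $\ell$. ∎

### B. Proof of Lemma IV.1

Use the inner product $\langle\mathbf u,\mathbf v\rangle=\sum_im_iu_iv_i$ and its norm $\|\cdot\|$. The operator $\mathbf W$ is self-adjoint, and $\langle\mathbf v,\mathbf W\mathbf v\rangle=\mathbf v'\mathbf H\mathbf v$. Let $|\mathbf W|$ be its entrywise absolute value. We have $\sum_j|W_{ij}|\le1$ and $\sum_im_i|W_{ij}|\le m_j$. By Jensen's inequality, $|\mathbf W|$ is a contraction in every $m$-weighted $\ell_p$ norm. Hence, as self-adjoint operators,
$$0\preceq\mathbf B\preceq2\mathbf I,\qquad \mathbf B^2\preceq\rho^2\big((1+\eta^2)\mathbf I+2\eta\mathbf W\big)=\mathbf I+2\eta\rho^2(\mathbf W-\eta\mathbf I).\tag{9}$$

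We need three facts about a linear combination $Y$ of independent centered uniform variables with standard deviation $\sigma>0$:
$$P(|Y|\le z)\le z/\sigma,\qquad E[Y^4]\le3\sigma^4,\qquad E[e^{|Y|/\sigma}]\le4 .\tag{10}$$
The first follows from Ball's theorem that hyperplane sections of the unit cube have volume at most $\sqrt2$ [27], which bounds the density of $Y$ by $1/(\sqrt6\sigma)$. The second follows by expansion, and the third from $E[e^{zY}]\le e^{z^2\sigma^2/2}$.

*Step 1: the law of the copies.* For the analysis, add a copy $k=T+1$ and put $\boldsymbol\xi^{T+1}=\mathbf u^{T+1,T+1}$. We have
$$v_i^{k,t}=u_i^{k,t}+\nu_i^te_i^{k,t},$$
where $e_i^{k,t}$ is $\frac12$ minus the fractional part of $u_i^{k,t}/\nu_i^t+\theta_i^{k,t}$. Each dither is fresh, so all the errors $e_i^{k,t}$ are independent and uniform on $[-\frac12,\frac12]$. Also,
$$\eta^2|\xi_i^t|\le\nu_i^t\le\eta^2(|\xi_i^t|+1/T).\tag{11}$$
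Induction gives $|u_i^{k,t}|\le2^t-1$, so all moments below are finite.

Let $\mathbf P_t$ be the coordinate projection onto $\mathcal U_t$. The sets $\mathcal U_t$ decrease with $t$, and for $k\ge t$,
$$\mathbf u^{k,t}=\sum_{s<t}(\mathbf P_{t-1}\mathbf B)\cdots(\mathbf P_s\mathbf B)\,\mathrm{diag}(\boldsymbol\nu^s)\,\mathbf e^{k,s}.\tag{12}$$
Let $\mathcal F_t$ be generated by the errors of the copies $k\le t$. By induction, $\boldsymbol\xi^t$, $\boldsymbol\nu^t$ and $\mathcal U_t$ are $\mathcal F_t$-measurable, and the coefficients in (12) are $\mathcal F_{t-1}$-measurable.

Thus, given $\mathcal F_{t-1}$, the vectors $\mathbf u^{k,t}$ with $k\ge t$ are i.i.d. and centered, and their coordinates satisfy (10). Given $\mathcal F_t$, the vector $\mathbf u^{t+1,t}$ still has this same law. Let $\sigma_i^t$ be the conditional standard deviation of coordinate $i$, so that $\boldsymbol\sigma^0=\mathbf 0$.

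In particular, the $\boldsymbol\xi^t$ are martingale differences. Reversing the signs of all errors reverses every $\boldsymbol\xi^t$ and leaves every $\boldsymbol\nu^t$ and $\mathcal U_t$ unchanged. Hence $E[\mathbf d]=\mathbf 0$.

*Step 2: fourth moments.* For an array $f=(f_i^t)$ write
$$[f]=\Big(E\sum_{t=0}^T\sum_im_i(f_i^t)^4\Big)^{1/4}.$$
Once node $i$ has withdrawn, its later values $\xi_i^t$ are zero. So $\sum_t\min\{(\xi_i^t)^2,1\}\le2$. By (10), $|\xi_i^t|\ge\sigma_i^t/2$ with conditional probability at least $1/2$. Therefore
$$E\sum_{t=0}^T\sum_im_i\min\{(\sigma_i^t)^2,1\}\le16m .\tag{13}$$

The triangle inequality for standard deviations gives, coordinatewise,
$$\boldsymbol\sigma^{t+1}\le\mathbf P_t\boldsymbol\sigma^t+\eta|\mathbf W|\boldsymbol\sigma^t+(\mathbf I+\eta|\mathbf W|)\boldsymbol\nu^t .$$
Hence $[\sigma]\le[P\sigma]+\eta[\sigma]+2[\nu]$. By (10) and (11), $[\nu]\le\eta^2(2[\sigma]+m^{1/4})$. It follows that
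$$[\sigma]\le2[P\sigma]+m^{1/4}.$$

Membership in $\mathcal U_t$ requires $|\xi_i^t|\le1$, which has conditional probability at most $\min\{1,1/\sigma_i^t\}$. For every $z>0$,
$$z^4\min\{1,1/z\}\le z^4/256+256^4\min\{z^2,1\}.$$
With (13), this gives $[P\sigma]\le[\sigma]/4+O(m^{1/4})$. So $[\sigma]^4=O(m)$, and $[\xi]^4=O(m)$ by (10).

The withdrawal rule implies $\sum_{t\le T}(\xi_i^t)^2\le1+\max_{t\le T}(\xi_i^t)^2$. Burkholder's inequality [28] bounds $E[S_i^4]$ by an absolute constant times $E[(\sum_{t\le T}(\xi_i^t)^2)^2]$. We conclude that
$$\sum_im_iE[S_i^4]=O(m).\tag{14}$$

*Step 3: growth implies curvature.* Let
$$V_t=\|\boldsymbol\sigma^t\|^2,\qquad V=\sum_{t=0}^TE[V_t]=E\sum_{t=0}^T\|\boldsymbol\xi^t\|^2.$$
We have $\boldsymbol\xi^{t+1}=\mathbf P_t\mathbf B(\mathbf u^{t+1,t}+\mathrm{diag}(\boldsymbol\nu^t)\mathbf e^{t+1,t})$. Given $\mathcal F_t$, the two summands are independent and centered. Dropping the projection and using (9) and (11), we get
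$$E[V_{t+1}]\le E[V_t]+2\eta\rho^2\big(E[(\boldsymbol\xi^t)'\mathbf H\boldsymbol\xi^t]-\eta E[V_t]\big)+\eta^4\big(E[V_t]+m/T^2\big).$$
Sum over $t=0,\dots,T$. The martingale property gives $\sum_tE[(\boldsymbol\xi^t)'\mathbf H\boldsymbol\xi^t]=E[\mathbf S'\mathbf H\mathbf S]$. Since $1\le2\rho^2\le2$,
$$E[\mathbf S'\mathbf H\mathbf S]\ge\eta V+\frac{E[V_{T+1}]}{2\eta}-\eta^3(V+m)\ge\frac\eta2\big(V+E[V_{T+1}]\big)-\eta^3m .\tag{15}$$

*Step 4: growth must occur.* We claim that for every outcome,
$$V_{T+1}+\sum_{t=0}^T\|\boldsymbol\xi^t\|^2\ge\tfrac12\big(\mathrm{val}(\mathbf H)-4\eta m\big).\tag{16}$$

Suppose first that $\mathbf z'\mathbf H\mathbf z\le4\eta\|\mathbf z\|^2$ for all $\mathbf z$ supported on $\mathcal U_T$. Let $\mathbf X$ attain $\mathrm{val}(\mathbf H)$. Its $\mathcal U_T\times\mathcal U_T$ block contributes at most $4\eta m$ to $\mathrm{tr}(\mathbf{HX})$. The other entries contribute at most
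$$2\sum_{i\notin\mathcal U_T}m_i\le2\sum_{t=0}^T\|\boldsymbol\xi^t\|^2.$$
This gives (16).

Otherwise some unit vector $\mathbf z_T$ supported on $\mathcal U_T$ has $\langle\mathbf z_T,\mathbf B\mathbf z_T\rangle\ge\zeta$, where $\zeta=\rho(1+4\eta^2)$. Note that $\zeta^2\ge1+4\eta^2$. Define $\mathbf z_t=\mathbf P_t\mathbf B\mathbf z_{t+1}$ for $t=T-1,\dots,0$. We show by backward induction that
$$\|\mathbf z_t\|\ge\zeta\|\mathbf z_{t+1}\|,\qquad\langle\mathbf z_t,\mathbf B\mathbf z_t\rangle\ge\zeta\|\mathbf z_t\|^2 .$$
Since $\mathcal U_{t+1}\subseteq\mathcal U_t$, we have $\mathbf z_t=\mathbf B_t\mathbf z_{t+1}$, where $\mathbf B_t=\mathbf P_t\mathbf B\mathbf P_t\succeq0$. By Cauchy–Schwarz, the numbers $\langle\mathbf z_{t+1},\mathbf B_t^j\mathbf z_{t+1}\rangle$ for $j=0,1,2,3$ have nondecreasing successive ratios. The first ratio is at least $\zeta$, and both inequalities follow.

Now $\mathbf B\mathbf z_0$ is the image of $\mathbf z_T$ under the adjoint of $(\mathbf P_T\mathbf B)\cdots(\mathbf P_0\mathbf B)$, and its norm is at least $\zeta^{T+1}$. Given $\mathcal F_T$, the variance of $\langle\mathbf z_T,\boldsymbol\xi^{T+1}\rangle$ is at most $V_{T+1}$. Keep only the term $s=0$ of (12), where $\nu_i^0=\eta^2/T$. Since $m_i\ge1$,
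$$V_{T+1}\ge\frac{\eta^4}{12T^2}\sum_im_i^2(\mathbf B\mathbf z_0)_i^2\ge\frac{\eta^4}{12T^2}\,e^{2\eta^2T}\ge\frac{N^2}{\eta}\ge m .$$
The third inequality holds because $\eta^2T\ge\eta^{-1}\ln N$, so for small $\eta$ the number $e^{\eta^2T}$ exceeds both $N^2$ and $12T^2\eta^{-5}$. As $\mathrm{val}(\mathbf H)\le m$, (16) holds in this case too.

*Step 5: truncation.* By (15) and (16),
$$E[\mathbf S'\mathbf H\mathbf S]\ge\tfrac14\eta\,(\mathrm{val}(\mathbf H)-5\eta m).$$
We have $|\hat S_i|\le|S_i|$ and $|S_i-\hat S_i|\le\eta^3(1+S_i^2)$. So (14) gives
$$\big|E[\hat{\mathbf S}'\mathbf H\hat{\mathbf S}-\mathbf S'\mathbf H\mathbf S]\big|\le2\big(E\|\mathbf S-\hat{\mathbf S}\|^2\;E\|\mathbf S\|^2\big)^{1/2}=O(\eta^3m).$$
For small $\eta$ this is at most $\eta^2m/4$. The lemma follows from $\mathbf d=\eta^3\hat{\mathbf S}$. ∎

### C. Proof of Lemma V.1

We have $\mathbf 0\in\mathcal K$. Consider one iteration from $\mathbf x\in\mathcal K$. Inactive coordinates do not decrease, and active ones decrease by at most $2h\le\tau^4$. So the new point is nonnegative.

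A clique with $s_{\mathcal C}>\tau$ loses at most $2h\Gamma\le\tau/2$ of its slack.

If $s_{\mathcal C}\le\tau$, then $y_{\mathcal C}\ge3w_{\mathcal C}$. By (6) and (7), every $i\in\mathcal C$ has
$$g_i\le2w_{\mathcal C}-3w_{\mathcal C}-\mu(m_i-w_{\mathcal C})\le-\mu m_i\le-\tau^4m_i .$$
Some $i\in\mathcal C$ has $x_i\ge(1-\tau)/\Gamma$ and is therefore active. Thus $p(\mathcal C)+\tau d(\mathcal C)\le-1+\tau\Gamma\le0$, and the slack does not decrease.

Finally, adjacent nodes lie in a common maximal clique, so their values cannot both exceed $1/2$. ∎

### D. Proof of Lemma V.2

For $z_i\in[0,1]$ we have
$$g_i(z_i-x_i)\le g_ip_i+6\tau^4m_i.$$
This is clear if $p_i\ne0$ or $|g_i|<\tau^4m_i$. In the remaining case $i$ is inactive and $-6m_i\le g_i<0$, so the left side is at most $|g_i|x_i\le6\tau^4m_i$. Summing and using (5),
$$\mathbf g'(\mathbf z-\mathbf x)\le\mathbf g'\mathbf p+\kappa\alpha\qquad\forall\,\mathbf z\in[0,1]^{\mathcal V}.\tag{17}$$

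Since $\mathcal G$ is perfect and $\mathbf x$ lies in (3), there is a random independent set whose incidence vector $\mathbf Z$ has mean $\mathbf x$. In particular, $\Phi(\mathbf x)\le\mathbf w'\mathbf x\le\alpha$.

(a) Let $\mathbf z$ be the incidence vector of an MWIS. Then $z(\mathcal C)-x(\mathcal C)\le s_{\mathcal C}$. Also $(1-\lambda)w_i\le c_i\le(1+\lambda)w_i$. By (6) and (7),
$$\mathbf g'(\mathbf z-\mathbf x)\ge(1-\lambda)\alpha-(1+\lambda)\mathbf w'\mathbf x-\kappa\alpha .$$
With (17), this yields $\mathbf w'\mathbf x\ge(1-2\lambda-2\kappa)\alpha-\mathbf g'\mathbf p$. Part (a) follows from $F_\lambda(\mathbf x)\ge\mathbf w'\mathbf x-\lambda\alpha$.

(b) Taking $\mathbf z=\mathbf 0$ in (17) gives
$$\sum_{\mathcal C}y_{\mathcal C}(1-s_{\mathcal C})\le\mathbf c'\mathbf x+\mathbf g'\mathbf p+\kappa\alpha\le3\alpha+\mathbf g'\mathbf p .$$
Let $\mathbf X$ be the covariance matrix of $\mathbf Z$. Then $X_{ii}=x_i(1-x_i)$. An independent set meets a clique at most once, so $Z(\mathcal C)$ is a Bernoulli variable and $\mathbf 1_{\mathcal C}'\mathbf X\mathbf 1_{\mathcal C}=s_{\mathcal C}(1-s_{\mathcal C})$. This cancels the denominators in (6):
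$$\mathrm{tr}(\nabla^2F_\lambda\,\mathbf X)=2\lambda\Phi(\mathbf x)-\kappa\sum_{\mathcal C}y_{\mathcal C}(1-s_{\mathcal C})\ge2\lambda\Phi(\mathbf x)-3\kappa\alpha-\mathbf g'\mathbf p .$$

If $i$ is inactive, then $|X_{ij}|\le x_i\le\tau^4$ for all $j$. By (8) and (5), zeroing the inactive rows and columns changes the trace by at most $2\tau m\le\kappa\alpha$. The matrix $\mathbf X$ is feasible in the definition of $\mathrm{val}(\mathbf H)$, so
$$\tau^{-3}\mathrm{val}(\mathbf H)\ge2\lambda\Phi(\mathbf x)-4\kappa\alpha-\mathbf g'\mathbf p .$$
This implies (b). ∎

### E. Proof of Lemma V.3

By Lemma V.1 and convexity, the segment traversed in the iteration lies in $\mathcal K$. Each coordinate moves by at most $2h$. Only the barrier has a nonzero third derivative. Using (7) and $\sum_{\mathcal C}|\mathcal C|w_{\mathcal C}=m$, the remainder in the second-order Taylor expansion is at most
$$\frac16\sum_{\mathcal C}6w_{\mathcal C}\,(2/\tau)^2\,(2h|\mathcal C|)^3\le32\,\Gamma^2\tau^{-2}h^3m\le\tau^{-4}h^3m\le\gamma\eta m .$$

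Resetting the inactive coordinates of $\mathbf d$ changes neither $E[\mathbf d]=\mathbf 0$ nor $\mathbf d'\mathbf H\mathbf d$. Afterwards, $\mathbf d'\nabla^2F_\lambda\mathbf d=\tau^{-3}\mathbf d'\mathbf H\mathbf d$. By (8) and the definition of $\mathbf p$,
$$\mathbf p'\nabla^2F_\lambda\mathbf p\ge-\tau^{-3}\sum_im_ip_i^2\ge-\tau^{-7}\mathbf g'\mathbf p .$$
The terms linear in $\mathbf d$ have mean zero. The expected increase is therefore at least
$$\Big(h-\frac{h^2}{2\tau^{7}}\Big)\mathbf g'\mathbf p+\frac{h^2}{2\tau}E[\mathbf d'\mathbf H\mathbf d]-\gamma\eta m .$$
The coefficient of $\mathbf g'\mathbf p$ is at least $\gamma$. By Lemma IV.1, the second term is at least $\gamma(\mathrm{val}(\mathbf H)-6\eta m)$. ∎

### F. Proof of Theorem V.4

Put
$$f_n=E[F_{n/K}(\mathbf x^{(n)})],\qquad \phi_n=E[\Phi(\mathbf x^{(n-1)})],\qquad \bar r_n=E[r_{n/K}(\mathbf x^{(n-1)})].$$
Then $E[F_{n/K}(\mathbf x^{(n-1)})]=f_{n-1}-\phi_n/K$. Since $7K\gamma\eta m=7\tau m\le\kappa\alpha$, Lemma V.3 gives
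$$f_n\ge f_{n-1}-\phi_n/K+\gamma\bar r_n-\kappa\alpha/K .\tag{18}$$

By (7), the barrier term lies in $[0,2\kappa\alpha]$. So $0\le f_n\le2\alpha$, and also $0\le\phi_n\le\alpha$. Summing (18) yields $\gamma\sum_n\bar r_n\le4\alpha$, that is,
$$\frac1K\sum_{n=1}^K\bar r_n\le4\tau^4\alpha .\tag{19}$$
Hence some $j\le\kappa K$ has $\bar r_j\le4\tau^4\alpha/\kappa\le\kappa\alpha$. For this $j$, Lemma V.2(a) gives
$$f_{j-1}-\phi_j/K\ge(1-6\kappa)\alpha.$$

Next, Lemma V.2(b) and (19) bound the total cost of raising $\lambda$:
$$\sum_{n=1}^K\frac{\phi_n}K\le\kappa\alpha+\sum_{n>\kappa K}\frac{2\kappa\alpha+\tau^{-3}\bar r_n}{n}\le\Big(\kappa+2\kappa\ln\frac1\kappa+\frac{4\tau}\kappa\Big)\alpha\le2\kappa\Big(1+\ln\frac1\kappa\Big)\alpha .$$
Summing (18) from $j$ to $K$, we obtain
$$f_K\ge(1-9\kappa-2\kappa\ln(1/\kappa))\,\alpha.$$

Finally, $F_1(\mathbf x)\le\sum_iw_ix_i^2+2\kappa\alpha$, and $1[x>1/2]\ge2x^2-x$ on $[0,1]$. Since $\mathbf w'\mathbf x^{(K)}\le\alpha$,
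$$E[w(\mathcal I)]\ge2(f_K-2\kappa\alpha)-\alpha\ge(1-22\kappa-4\kappa\ln(1/\kappa))\,\alpha .\qquad∎$$

### G. Proof of Lemma VI.1

Fig. 2 consists of $\Lambda=K(T+2)$ exchanges between neighbors. Each $x_i^{(n)}$ is a multiple of $h\tau\eta^6$ in $[0,1]$, so it takes $O(\log(1/\eta))$ bits.

Consider the message of node $i$ at step $t$ of a curvature search, in the notation of Sec. VIII-B. The integer $\lfloor T|\xi_i^t|\rfloor\le T2^T$ takes $O(T)$ bits. By concavity of the logarithm, the whole message has length
$$O\Big(T\log\Big(2+\frac1{T\nu_i^t}\sum_{k=t+1}^T|u_i^{k,t}|\Big)\Big).$$
By (10) and conditional independence, the inner sum exceeds $3T\sigma_i^t$ with probability at most $4^Te^{-3T}\le e^{-T}$. The probability that this ever happens is at most $N\Lambda e^{-T}\le\kappa/2$.

Let $J=\max\{1,\sigma_i^t/|\xi_i^t|\}$. Put $J=1$ if $\sigma_i^t=0$, and also for the messages carrying $x_i^{(n)}$. Outside the exceptional event, (11) shows that each message occupies
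$$O\big(\eta^{-3}(\log(1/\eta)+\ln J)\big)$$
rounds. Condition on $\mathcal F_{t-1}$ and on all earlier searches. By (10), $P(J>z)\le1/z$, so the conditional mean of $\sqrt J$ is at most $2$.

Trace the waiting backward from the last node to finish. The total time is at most the largest sum of message durations along a sequence $i_1,\dots,i_\Lambda$, with one sender per exchange, in which consecutive nodes are equal or adjacent. There are at most $N(D+1)^\Lambda$ such sequences. For each fixed sequence, successive conditioning gives $E\prod\sqrt J\le2^\Lambda$.

By Markov's inequality and a union bound, with probability at least $1-\kappa/2$ every sequence satisfies
$$\sum\ln J\le2\Lambda\ln(2D+2)+2\ln(2N/\kappa)=O(\Lambda\log(1/\eta)).$$
The total time is then $O(\eta^{-3}\Lambda\log(1/\eta))=\eta^{-O(1)}\log N$. ∎

### H. Proof of Theorem III.1

Different pieces are nonadjacent. Within a piece, a node that meets the deadline has the value it would have had without a deadline. So the output is independent by Lemma V.1, whatever the dithers are.

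Now let $\mathcal G$ be perfect. Then every piece is perfect and has integer weights in $[1,N/\kappa]$. With independent uniform dithers, Theorem V.4 and Lemma VI.1 show that the expected ratio of the output weight to the optimum of the piece is at least $1-23\kappa-4\kappa\ln(1/\kappa)$.

We obtain the list of tables by Newman's argument [23]. A table specifies all dithers for every possible identifier. The ratio just considered lies in $[0,1]$ and depends only on the table and the piece. Counting identifiers, edges and weights, there are $\exp(O(N^2+N\log(N/\kappa)))$ possible pieces.

Draw $O(\kappa^{-2}(N^2+N\log(N/\kappa)))$ independent tables, with a large enough constant. By Hoeffding's inequality and a union bound, with positive probability the average ratio over these tables is within $\kappa$ of its expectation for every perfect piece. Fix such a list.

It remains to account for Steps 1 and 2. Step 1 discards each node with probability at most $D\beta=\kappa$. So the expected sum of the optima of the remaining clusters is at least $(1-\kappa)\alpha$. Measured in the original units, Step 2 lowers the weight of any set in a cluster by at most $\kappa w_{\max}$. This is at most a fraction $\kappa$ of that cluster's optimum. Altogether, by (4),
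$$E[w(\mathcal I)]\ge(1-26\kappa-4\kappa\ln(1/\kappa))\,\alpha\ge(1-\epsilon)\alpha .$$

Steps 1–4 take $(D/\kappa)^{O(1)}\log N$ rounds, using flooding within the clusters. Step 5 takes $\eta^{-O(1)}\log N$ rounds. Since $1/\eta=(3\Gamma/\kappa)^{5/\kappa}$, the total is bounded as in (2). ∎

### I. Proof of Theorem VI.2

Fix a slot $t$ after the first frame, and let $\chi_i=1[i\in\mathcal I^{(t)}]$. Let $\tilde{\mathbf Q}$ be the queue vector from which $\mathcal I^{(t)}$ was computed, and let $\tilde\alpha$ be the optimum for these weights. This vector is at most $2L$ slots old and $a_i\le1$, so $E|Q_i^{(t-1)}-\tilde Q_i|\le4L$. Squaring (1), and using $|a_i-\chi_i|\le1$, gives
$$E\sum_i\big((Q_i^{(t)})^2-(Q_i^{(t-1)})^2\big)\le|\mathcal V|(b+1+8L)+2E\sum_i\tilde Q_i(a_i-\chi_i).$$

The integrality of (3) gives $\sum_i\tilde Q_ia_i\le(1-2\epsilon)\tilde\alpha$. Theorem III.1 gives $E[\sum_i\tilde Q_i\chi_i\mid\tilde{\mathbf Q}]\ge(1-\epsilon)\tilde\alpha$. Also $\tilde\alpha\ge\sum_i\tilde Q_i/(D+1)$. The right side above is therefore at most
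$$|\mathcal V|(b+1+12L)-\frac{2\epsilon}{D+1}\sum_iE[Q_i^{(t-1)}].$$
Summing over $t$ and dividing by the horizon proves the theorem. ∎
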